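# Binarization of two numerical attributes and a discrete one

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the logical analysis of data, numerical attributes are replaced by Boolean variables that compare them with cut points, and the number of cut points is to be minimized. Boros, Hammer, Ibaraki and Kogan showed that, if the binarized data must have a positive extension, this problem is polynomially solvable for two attributes and NP-hard for three. We ask how the complexity depends on the number of values taken by the third attribute. With a binary third attribute the problem is already NP-hard. It has, however, a hidden planar structure, which yields an efficient polynomial time approximation scheme and a subexponential exact algorithm with a nearly optimal exponent. With a ternary third attribute there is no polynomial time approximation scheme unless P = NP. The same three cases arise for planar data with two, three and four ordered classes.

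*Keywords:* Logical analysis of data; Cut points; Monotonicity; Planar separators; Approximation schemes; Computational complexity

## 1. Introduction

### 1.1. Cut points and positive extensions

A numerical data set consists of finite sets $S^+,S^-\subset\mathbb R^d$ of positive and negative observations. A cut point $\alpha$ for attribute $j$ gives a Boolean variable that records whether this attribute is at least $\alpha$. We say that it *separates* the pair $(u,v)\in S^+\times S^-$ if $v_j<\alpha\le u_j$. The binarized data agree with some positive (that is, monotone) Boolean function exactly when every pair is separated [5, Lemma 2].

Boros, Hammer, Ibaraki and Kogan [5] studied the least number of cut points with this property. For $d=2$ they proved a minimax theorem: this number equals the largest number of pairs no two of which can be separated by one cut point. Their proof gives a polynomial algorithm. For $d=3$ they showed the problem to be NP-hard.

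Data sets often mix measurements with attributes that have very few values, such as the presence of a symptom or a grade on a short scale. This suggests a question lying between the two results of [5]. *How much of the planar theory survives when one adds an attribute with only $s$ values?* We have not found this question in the literature.

The closest later work concerns separation in the plane without monotonicity. That problem has a 2-approximation, and separating points by axis-parallel lines is APX-hard [7]. With $N$ points and optimum $k$, it can be solved in time $2^{O(k^2\log k)}N^{O(1)}$ [18]; other exact algorithms appear in [4,17]. The more general rectangle stabbing problem also has a 2-approximation [15], and this factor is optimal unless P = NP [12]. The algorithm of [15] gives factor 2 for our problem for every fixed $s$. These results do not determine its complexity for $s=2$ or $s=3$.

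### 1.2. An example

Consider the data in Table 1, where attribute $C$ is binary.

Table 1. A data set with a binary third attribute

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $S^+$ | 2 | 2 | 1 |
| | 1 | 1 | 2 |
| $S^-$ | 0 | 1 | 1 |
| | 1 | 0 | 1 |
| | 0 | 0 | 2 |

Let $a,a'$ be the cut points $0.5,1.5$ for $A$, and let $b,b'$ be the same cut points for $B$. A cut point for $C$ separates two of the six pairs. The other four pairs require an element of
$$\{a,b\},\qquad \{a,a',b'\},\qquad \{a',b,b'\},\qquad \{a,a',b,b'\},$$
respectively. Any two of these sets intersect, but no cut point belongs to all of them. By the minimax theorem, the pairs of a data set with two attributes cannot behave in this way. The two values of $C$ give two planar problems, and the difficulty is that they share their cut points.

### 1.3. Outline of the paper

Section 2 restates the problem in terms of $s$ planar data sets. Section 3 contains the algorithms. For every $s$ the problem can be solved in time $2^{O(sk)}N^{O(1)}$. For $s=2$ we obtain a $(1+\varepsilon)$-approximation in time $2^{O(1/\varepsilon^2)}N^{O(1)}$, and an optimal solution in time $N^{O(\sqrt k)}$.

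Section 4 contains the lower bounds. For $s=2$ the problem is NP-hard, and the minimax equality fails by an arbitrarily large amount. The Exponential Time Hypothesis (ETH) excludes time $2^{o(\sqrt k)}N^{O(1)}$, so the exponent of the exact algorithm is optimal up to a factor $\log N$. For $s=3$, approximation within some constant greater than 1 is NP-hard. We do not determine the best constant.

The step from two to three has a counterpart in graph theory, which guided the proofs. Dujmović, Sidiropoulos and Wood [10] observed that a bipartite union of two monotone matchings is planar, and proved that a union of three can be an expander.

## 2. Definitions and preliminaries

We write $[s]=\{1,\dots,s\}$ and call the attributes $A,B,C$. A data set is *positively oriented* if no $u\in S^+$ and $v\in S^-$ satisfy $u\le v$. Extending the notation of [5], we study the following problem.

**MIN-3CP$_s(\mathcal C_{\rm P})$**
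*Input:* A positively oriented data set of $N$ points in $\mathbb R^2\times[s]$.
*Output:* A smallest set of cut points separating all pairs.

Only the order of the coordinates matters. We may therefore assume that the values of $A$ and $B$ lie in $\mathbb Z+\frac12$, between $0$ and $N$, and that their cut points are integers. We regard these cut points as vertical and horizontal *lines*.

The *demand* of an ordered pair $(u,v)$ of points in the plane is the set consisting of the vertical lines $\alpha$ with $v_A<\alpha<u_A$ and the horizontal lines $\beta$ with $v_B<\beta<u_B$. Its vertical or horizontal part may be empty. A *transversal* of a family of demands is a set of lines meeting each of them.

**JOINT($s$)**
*Input:* Positively oriented planar data sets $(P_t,Q_t)$, $t\in[s]$.
*Output:* A smallest transversal of the demands of all pairs in $\bigcup_t P_t\times Q_t$.

**Lemma 1.** *Once the cut points for $C$ are fixed, MIN-3CP$_s(\mathcal C_{\rm P})$ is either infeasible or an instance of JOINT($s$).*

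**Proof.** Merge the values of $C$ that the chosen cut points do not distinguish. The pairs still to be separated are those with $u_C\le v_C$. Let $P_t$ be the projection of $\{u\in S^+:u_C\le t\}$ to the plane, and let $Q_t$ be that of $\{v\in S^-:v_C\ge t\}$. Then $\bigcup_t P_t\times Q_t$ consists of the projections of these pairs. $\square$

There are only $2^{s-1}$ choices for the cut points of $C$, and our algorithms try all of them.

A planar data set with $s+1$ ordered classes, whose binarization must have a monotone extension, also gives an instance of JOINT($s$). Here $Q_t$ is the union of the lowest $t$ classes and $P_t$ is the union of the others.

## 3. Algorithms

### 3.1. Few cut points

The first algorithm guesses the shape of the solution and then locates its lines by 2-SAT. Related uses of this idea occur in [4,18].

**Lemma 2.** *Consider an instance of JOINT($s$), possibly with additional demands that are intervals of parallel lines. Given a set $Y$ of lines and an integer $h$, in time $2^{O(s(h+|Y|))}N^{O(1)}$ one can extend $Y$ to a transversal by at most $h$ lines, or decide that this is impossible.*

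**Proof.** Guess the numbers $p$ and $q$ of vertical and horizontal lines in the transversal, where $p+q\le h+|Y|$. Denote their unknown positions by $\alpha_1<\dots<\alpha_p$ and $\beta_1<\dots<\beta_q$, and guess which of them form $Y$. Put $\alpha_0=\beta_0=-\infty$ and $\alpha_{p+1}=\beta_{q+1}=+\infty$.

The lines divide the plane into cells $(i,j)$, with $0\le i\le p$ and $0\le j\le q$. They separate all of $P_t\times Q_t$ exactly when some monotone $0,1$-function $g_t$ on the cells equals 1 on $P_t$ and 0 on $Q_t$. There are at most $2^{p+q+2}$ monotone functions, so we may guess all the $g_t$. By monotonicity, the requirement becomes
$$\alpha_{i+1}<u_A\ \text{ or }\ \beta_{j+1}<u_B\qquad(u\in P_t,\ g_t(i,j)=0),$$
$$\alpha_i>v_A\ \text{ or }\ \beta_j>v_B\qquad(v\in Q_t,\ g_t(i,j)=1).$$
An additional vertical demand, with half-integer bounds $a<a'$, is met exactly when $\alpha_i>a$ or $\alpha_{i+1}<a'$ for every $0\le i\le p$. Horizontal demands are similar.

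Introduce Boolean variables for the statements $\alpha_i<a$ and $\beta_j<a$, where $a$ is a half-integer. All the conditions above are clauses with at most two literals. So are the consistency of these variables, the order of the lines and the positions prescribed by $Y$. Each guess is therefore decided by 2-SAT. $\square$

Taking $Y=\emptyset$ and increasing the budget one unit at a time gives the following.

**Theorem 3.** *MIN-3CP$_s(\mathcal C_{\rm P})$ can be solved in time $2^{O(sk)}N^{O(1)}$, where $k$ is the optimum.* $\square$

### 3.2. A binary third attribute

Fix an instance of JOINT(2) with optimum $k\ge1$. Solve its two planar problems separately by [5, Theorem 18], and let $K_0$ be the union of the solutions. Then $K_0$ is a transversal and $|K_0|\le2k$.

The vertical lines of $K_0$ divide the plane into open *columns*, and its horizontal lines divide it into open *rows*. We call both *strips*. For $t=1,2$, choose a monotone function $g_t$ on the cells of $K_0$ that equals 1 on $P_t$ and 0 on $Q_t$. Let $\Pi_t$ be the set of cells with $g_t=1$ whose left or lower neighbour has $g_t=0$.

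The *strip graph* $\Gamma$ has the strips as vertices. Consecutive columns are adjacent, and so are consecutive rows. A column and a row are adjacent if their common cell belongs to $\Pi_1\cup\Pi_2$. The *support* of a demand is the set of strips that contain one of its lines or are bounded by one.

**Lemma 4.**

(i) *The graph $\Gamma$ is planar.*

(ii) *Every demand has a connected support.*

(iii) *For every strip $c$ there is a set $Y(c)$ of at most four lines, including the boundary of $c$, that meets every demand whose support contains $c$.*

**Proof.** (i) No cell of $\Pi_t$ is strictly above and strictly to the right of another. Otherwise its left and lower neighbours would both have value 1. Hence the edges given by $\Pi_t$ do not cross if the columns are listed from left to right and the rows from top to bottom. Draw the path of columns and the path of rows along two opposite generators of a cylinder. Draw the edges of $\Pi_1$ on its front and the remaining edges on its back.

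(ii) Each nonempty part of the demand of $(u,v)\in P_t\times Q_t$ contributes a path, running from the strip of $v$ to that of $u$. If both parts are nonempty, walk from the cell of $v$ to that of $u$ by steps to the right and upwards. The first cell with $g_t=1$ belongs to $\Pi_t$, and its edge joins the two paths.

(iii) Suppose that $c$ is a column. Take its boundary lines and, for $t=1,2$, the horizontal line at which $g_t$ changes from 0 to 1 within $c$, if there is one. Suppose that the demand of $(u,v)\in P_t\times Q_t$ has $c$ in its support and contains no boundary line of $c$. Then both points lie in $c$, and the horizontal line chosen for $t$ separates them. Rows are symmetric. $\square$

We use the separator theorems of Lipton and Tarjan [19]. In a planar graph with $n$ vertices one can find, in polynomial time, $O(\sqrt n)$ vertices whose removal leaves components of size at most $2n/3$. For any $h\ge1$, one can also find $O(n/\sqrt h)$ vertices whose removal leaves components of size at most $h$.

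**Theorem 5.** *For every $\varepsilon>0$, JOINT(2) and MIN-3CP$_2(\mathcal C_{\rm P})$ can be approximated within $1+\varepsilon$ in time $2^{O(1/\varepsilon^2)}N^{O(1)}$.*

**Proof.** By Lemma 1 it suffices to treat JOINT(2). The graph $\Gamma$ has at most $2k+2$ vertices. For a suitable $h=O(1/\varepsilon^2)$, we can thus find a set $Z$ of at most $\varepsilon k/4$ strips such that every component of $\Gamma-Z$ has at most $h$ vertices. Select the lines $Y=\bigcup_{c\in Z}Y(c)$. There are at most $\varepsilon k$ of them.

By Lemma 4, every demand missed by $Y$ has its support in one component $D$ of $\Gamma-Z$. Let $\mathcal R_D$ be the family of these demands, and let $k_D$ be the size of its smallest transversal. Demands with disjoint supports have no common line, so $\sum_Dk_D\le k$. Moreover, $k_D\le4h$ by Lemma 4(iii). It remains to solve each $\mathcal R_D$ exactly.

Form an instance of the kind treated in Lemma 2. Keep the points whose column and row both belong to $D$. As additional demands, take those members of $\mathcal R_D$ that have only one nonempty part. Prescribe the set $Y_D$ of lines of $Y$ that bound a strip of $D$, so that $|Y_D|\le2h$. We claim that $X\cup Y_D$ solves this instance if and only if $X$ is a transversal of $\mathcal R_D$.

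A member of $\mathcal R_D$ with two nonempty parts comes from two retained points. Thus every member of $\mathcal R_D$ occurs in the new instance, and none meets $Y_D$.

Conversely, consider the demand of a retained pair $(u,v)$. Its support meets $D$, so it belongs to $\mathcal R_D$ if it misses $Y$. Otherwise suppose, by symmetry, that it contains a vertical line of $Y$, and take the leftmost one. The columns from that of $v$ up to this line avoid $Z$, since $Y$ contains the boundaries of all strips in $Z$. These columns belong to $D$, and so the line belongs to $Y_D$. This proves the claim.

Lemma 2 now solves $\mathcal R_D$ in time $2^{O(h)}N^{O(1)}$. Together with $Y$, the solutions form a transversal of size at most $(1+\varepsilon)k$. $\square$

**Theorem 6.** *JOINT(2) and MIN-3CP$_2(\mathcal C_{\rm P})$ can be solved exactly in time $N^{O(\sqrt k)}$, where $k\ge1$ is the optimum.*

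**Proof.** Without a cut point for $C$, the second problem is planar. With one, it gives an instance of JOINT(2) with optimum at most $k$. We therefore consider JOINT(2).

Call a set of lines *sparse* if at most four of them lie inside any strip. Every smallest transversal is sparse, because its lines inside $c$ could be replaced by $Y(c)$.

We describe a recursive procedure. Its input is a set $D$ of strips and a family $\mathcal R$ of demands, or parts of demands, with connected supports in $D$. If $\mathcal R$ is empty, it returns the empty set. Otherwise it finds a set $Z\subseteq D$ of size $O(\sqrt{|D|})$ whose removal from $\Gamma[D]$ leaves components of size at most $2|D|/3$. For every set $Y$ of at most $6|Z|$ lines, it does the following.

1. Discard the members of $\mathcal R$ met by $Y$.
2. From each other member, delete the vertical part if its support contains a column of $Z$, and the horizontal part if its support contains a row of $Z$. Reject $Y$ if a member becomes empty.
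3. Each remaining member has a connected support avoiding $Z$. Solve the components of $\Gamma[D]-Z$ recursively, rejecting $Y$ if a call fails, and add the solutions to $Y$.

The procedure returns the smallest set obtained, and fails if there is none. Any returned set is a transversal of $\mathcal R$.

We show by induction that, if $\mathcal R$ has a sparse transversal $K$, the procedure returns at most $|K|$ lines. For each $c\in Z$, put into $Y$ the lines of $K$ inside $c$ and the nearest parallel line of $K$ on each side of $c$. If a part of a demand has $c$ in its support and meets $K$, it also meets $Y$, because it is an interval. Thus $K\setminus Y$ is a sparse transversal of the family left after step 2. No line serves two components, so induction gives the bound.

A call with $|D|=n$ tries $N^{O(\sqrt n)}$ sets and makes recursive calls of size at most $2n/3$. The exponents form a geometric series with sum $O(\sqrt k)$. $\square$

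## 4. NP-hard cases

### 4.1. From graphs to data sets

Let $\operatorname{vc}(G)$ be the size of a smallest vertex cover of a graph $G$. We consider graphs with a specified perfect matching, and call the matched pairs *nodes*.

An *$s$-layout* divides the nodes into columns $1,2,\dots$ and rows $1,2,\dots$, and the unmatched edges into classes $E_1,\dots,E_s$. Every unmatched edge must join a column to a row, and no two may join the same nodes. Viewing each $E_t$ as a graph on the nodes, we call its components with at least one edge *pieces*. We require the following.

- **(L1)** Every piece is a single edge or a *fork*. A fork consists of two edges that join the two different vertices of a column, its *centre*, to two consecutive rows.
- **(L2)** The pieces of each $E_t$ can be listed so that both columns and rows strictly increase from each piece to the next.
- **(L3)** No node is the centre of two forks, and every node that is not a centre belongs to a piece that is a single edge.

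**Lemma 7.** *Let $s$ be fixed. From an $s$-layout of $G$ with $n$ nodes one can construct, in polynomial time, an integer $\phi\le3n$ and an instance of MIN-3CP$_s(\mathcal C_{\rm P})$ with $O(n)$ points whose optimum $k$ satisfies*
$$\operatorname{vc}(G)+\phi\ \le\ k\ \le\ \operatorname{vc}(G)+\phi+s-1 .$$

**Proof.** Give each node a *home*. This is its fork if it is a centre, and otherwise an incident piece that is a single edge.

For $j=-1,0,1,2,3$, give column $c$ the vertical line $c_j=10c+3+j$, and give row $r$ the horizontal line $r_j=-10r+3+j$. The *territory* of a piece is the interior of the union of the squares
$$[10c,\,10c+10]\times[-10r,\,-10r+10]$$
over its edges $cr$. Distinct pieces have disjoint territories, even if they belong to different classes.

Identify the two vertices of each node with its lines of index 1 and 2. If the home of the node is a single edge, the endpoint of that edge receives index 2. If its home is a fork with rows $r$ and $r'=r+1$, the vertex joined to $r$ receives index 1.

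*Intervals.* To every piece we assign three disjoint intervals $I_1,I_2,I_3$ of vertical lines, ordered from left to right. We also assign three disjoint intervals $J_1,J_2,J_3$ of horizontal lines, ordered from top to bottom.

For a single edge $c_ar_b$, let $I_2=\{c_1,c_2\}$ if it is the home of $c$, and $I_2=\{c_0,\dots,c_a\}$ otherwise. Define $J_2$ in the same way from $r$ and $b$. Put
$$I_1=\{\min I_2-1\},\quad I_3=\{c_3\},\quad J_1=\{r_3\},\quad J_3=\{\min J_2-1\}.$$
For a fork with edges $c_1r_b$ and $c_2r'_{b'}$, put
$$I_1=\{c_0\},\quad I_2=\{c_1,c_2\},\quad I_3=\{c_3\},$$
$$J_1=\{r_b,\dots,r_3\},\quad J_2=\{r'_0,\dots,r'_{b'}\},\quad J_3=\{r'_{-1}\}.$$
In both cases $\{\max I_2,\max J_2\}$ is an edge of the piece.

Let $F$ be the set of lines occurring as one-element intervals, and let $\phi=|F|$. The set $F$ contains no vertex of $G$, so $\phi\le3n$. The home of a node puts its lines of index 0 and 3 into $F$. Hence every interval either meets $F$ or is a matched edge, and every matched edge occurs as an interval.

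*Test pairs.* For each piece and each $i\in[3]$, pair the point $u=(\max I_i+\frac12,\max J_i+\frac12)$ with each of
$$v=(\min I_i-\tfrac12,\ \max J_i+\tfrac12),\qquad v=(\max I_i+\tfrac12,\ \min J_i-\tfrac12).\tag{1}$$
The two demands are $I_i$ and $J_i$. For each edge $\{\alpha,\beta\}$ of the piece, with $\alpha$ vertical, also take the pair
$$u=(\alpha+\tfrac12,\ \beta+\tfrac12),\qquad v=(\alpha-\tfrac12,\ \beta-\tfrac12),\tag{2}$$
whose demand is that edge. All these points lie in the territory of the piece. A transversal of the test pairs contains $F$ and a vertex cover of $G$.

*Functions.* Let $K$ be a vertex cover. For each piece, let $\alpha_i$ be the largest element of $I_i\cap(K\cup F)$. Let $\beta_i$ be the largest element of $J_i\cap(K\cup F)$ for $i=2,3$, and the smallest for $i=1$. Associate with the piece the three quadrants
$$\{w:\ w_A>\alpha_i,\ w_B>\beta_i\},\qquad i\in[3].$$
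For a fork with $c_1\in K$, add the *extra* quadrant $\{w_A>c_1,\ w_B>r_0\}$. Let $f_{K,t}$ be the indicator function of the union of the quadrants of all pieces of $E_t$. It is a positive function of the Boolean variables of $K\cup F$.

We claim that $f_{K,t}(u)=1$ and $f_{K,t}(v)=0$ for every test pair of a piece of $E_t$. By (L2), the quadrants of the other pieces of $E_t$ miss its territory. There are three cases.

- In (1), $u$ lies in the $i$th quadrant. The order of the intervals shows that neither point $v$ lies in any of the three quadrants.
- In (2) for the edge $\{\max I_2,\max J_2\}$, the point $u$ lies in the second quadrant. The point $v$ misses the first and the third. It misses the second because $K$ covers the edge.
- In (2) for the edge $c_1r_b$ of a fork, $v$ misses all three quadrants. The point $u$ lies in the first if $r_b\in K$, and in the extra quadrant if $c_1\in K$.

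Finally, every point $v$ of a fork has $v_A<c_1$ or $v_B<r_0$, so it misses the extra quadrant. This proves the claim.

For any piece, $\alpha_1$ and $\beta_3$ do not depend on $K$. The union of its quadrants lies in $\{w_A>\alpha_1,\ w_B>\beta_3\}$, and contains all points of this set with $w_A>c_3$ or $w_B>r_3$. Thus it depends on $K$ only within the territory of the piece. Since the territories are disjoint, the claim shows that
$$\kappa(w)=\sum_{t=1}^s f_{K,t}(w)$$
is independent of $K$ at every test point $w$. We compute it using $K=V(G)$. Every test pair has $u\ge v$, so the claim and monotonicity give $\kappa(u)>\kappa(v)$.

*The data set.* For each test point $w$ and each $z\in[s]$, take the observation $(w,z)$. Make it positive exactly when $\kappa(w)+z>s$.

For a test pair and $z=s+1-\kappa(u)$, the observation $(u,z)$ is positive and $(v,z)$ is negative. Every solution therefore contains a transversal of the test pairs, which gives the lower bound. Conversely, for any vertex cover $K$, the condition $\sum_tf_{K,t}(w)+z>s$ defines a positive extension using $K\cup F$ and $s-1$ cut points for $C$. This gives the upper bound. $\square$

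We shall obtain layouts by a standard operation. *Splitting* a vertex $a$ replaces it by a path $a'wa''$ and distributes its edges between $a'$ and $a''$. This raises $\operatorname{vc}$ by exactly one. Indeed, in an old cover we replace $a$ by $a',a''$, or add $w$ if $a$ is absent. Conversely, a new cover either contains at least two vertices of the path, which can be replaced by $a$, or contains $w$ and all former neighbours of $a$.

By splitting we can insert a new node into an unmatched edge. We can also *stretch* a matched edge $ab$ into a path $a_1b_1\cdots a_mb_m$ with nodes $a_ib_i$. For any $1\le m_0<m$, the other edges at $a$ may be distributed over $a_1,\dots,a_{m_0}$, and those at $b$ over $b_{m_0+1},\dots,b_m$.

### 4.2. A binary third attribute

**Theorem 8.** *MIN-3CP$_2(\mathcal C_{\rm P})$ is NP-hard. Unless ETH fails, it cannot be solved in time $2^{o(\sqrt k)}N^{O(1)}$.*

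**Proof.** Vertex cover in graphs of maximum degree 3 with $n$ vertices is NP-hard [14]. Under ETH it has no $2^{o(n)}$ algorithm, by [16] and splitting. Let $G_0$ consist of two disjoint copies of such a graph, so that $\operatorname{vc}(G_0)$ is even.

Draw $G_0$ along the lines of an $O(n)\times O(n)$ grid, with edges meeting only at common endpoints and at crossings. Divide the drawing into unit tiles centred at the grid points. Replace each crossing by the planar crossover gadget of [14], which raises $\operatorname{vc}$ by a fixed constant. Call the resulting plane graph $G_1$.

For every vertex $v$ of $G_1$, add a triangle $v'v''v'''$ and the edge $vv'$. This raises $\operatorname{vc}$ by two per vertex, and the edges $vv'$ and $v''v'''$ form a perfect matching. Stretch every matched edge, following the cyclic order of the incident edges, so that each new node receives at most one old edge. The graph on the nodes is now planar, with degrees between 1 and 3. Each node of degree at least 2 has two edges attached to different vertices of its pair.

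Draw the graph on the nodes with polygonal edges that have no horizontal segments. At each node of degree at least 2, let two such edges leave upwards, and let the third edge, if any, leave downwards. This is possible because any two of three edges are consecutive in their cyclic order.

All these changes take place within single tiles, and there are finitely many types of tiles. We fix a drawing with rational corners for each type. After scaling by a constant, all nodes and corners have heights divisible by 4. Insert a new node at every other point of the drawing that has integer height. The resulting graph $G$ has $O(n^2)$ nodes, and $\operatorname{vc}(G)-\operatorname{vc}(G_0)$ is known.

Take the nodes of even height as columns and those of odd height as rows. Order each kind by height, and then from left to right. Let $E_1$ contain the edges between heights $2i$ and $2i+1$, and $E_2$ those between heights $2i-1$ and $2i$, for all $i$. Condition (L2) holds because the drawing has no crossings.

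A node can have two edges in one class only if its height is divisible by 4, and these edges are then attached to different vertices. Their other ends are consecutive rows. Indeed, a segment through a row between them would have to cross one of the two edges or end at the same node. This gives (L1).

Every edge incident with a node of height $2\bmod4$ is a piece by itself, and these edges reach all nodes whose height is not divisible by 4. Any other node either is the centre of exactly one fork or belongs only to single-edge pieces. This gives (L3).

Lemma 7 yields an instance with $N,k=O(n^2)$. Its optimum leaves two consecutive possibilities for $\operatorname{vc}(G_0)$, and parity decides between them. $\square$

These instances also show that the minimax equality fails. Since $V(G)\setminus\{x\}$ is a vertex cover for every $x$, every pair is separated by a line of $F$, by the cut point for $C$, or by at least two vertices of $G$. Hence at most $\phi+1+|V(G)|/2$ pairs can be chosen so that no cut point separates two of them. The optimum exceeds this number by at least
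$$\operatorname{vc}(G)-|V(G)|/2-1=\operatorname{vc}(G_1)-1,$$
which is unbounded.

### 4.3. A ternary third attribute

The preceding reduction adds too many nodes to preserve a constant relative gap. To avoid this loss we need hard instances whose constraints already respect a linear order.

A *$D$-monotone system* has linearly ordered variables over a finite alphabet, and constraints on ordered pairs of distinct variables. The constraints are divided into $D$ classes, and the pairs in each class form a strictly increasing partial map. Deleting a variable also deletes its constraints.

**Lemma 9.** *There are constants $D$ and $\delta>0$ and a fixed alphabet for which it is NP-hard to distinguish satisfiable $D$-monotone systems from those that remain unsatisfiable after the deletion of any fraction at most $\delta$ of the variables.*

Related hardness results, for the wider setting of bounded twin-width, appear in [3]. Our proof uses the composition method of [2,9] and the replacement of variables by expanders from [20]. That such a replacement can preserve monotonicity was observed in [11].

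We use three published results. All distances are relative Hamming distances.

- **(T1) PCPs and assignment testers** [1,8]. There is $\eta>0$ for which it is NP-hard to distinguish satisfiable 3-CNFs from those in which every assignment violates at least a fraction $\eta$ of the clauses. Moreover, a circuit with inputs $y$ can be converted in polynomial time into a 3-CNF in $y$ and further variables with two properties. Every accepted $y$ extends to a satisfying assignment. Every extension of any $y$ violates a fraction of the clauses that is at least $\eta$ times the distance from $y$ to the accepted strings.
- **(T2) The line test** [1]. There is $\Lambda\ge2$ such that the following holds for every prime $p\ge\Lambda d^3$ and every $f:\mathbb F_p^m\to\mathbb F_p$. The distance from $f$ to the polynomials of degree at most $d$ is at most $\Lambda$ times the expected distance from $\lambda\mapsto f(z+\lambda e)$ to the univariate polynomials of degree at most $d$. Here $z,e\in\mathbb F_p^m$ are uniform and independent.
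- **(T3) Monotone expanders** [6]. There is $\gamma>0$ such that, for all large $q$, one can construct in polynomial time a bounded number of strictly increasing partial maps on $[q]$ with the following property. The images of any set $U$ with $|U|\le q/2$ together contain at least $(1+\gamma)|U|$ elements.

**Proof of Lemma 9.** The plan is to encode assignments in a way that is invariant under translation. Every query can then be made by a shift of a box of integer vectors, and shifts preserve the lexicographic order.

*Step 1: the encoding.* Suppose that $d<p$ and $\binom{m+d-1}{d}\ge n$. The homogeneous polynomials of degree $d$ form a space of functions on $\mathbb F_p^m$ of dimension at least $n$. By Gaussian elimination we find points $e_1,\dots,e_n$ at which their values can be prescribed arbitrarily.

A polynomial $g$ of degree at most $d$ *encodes* the assignment in which variable $i$ is true exactly when the degree-$d$ part of $g$ is nonzero at $e_i$. Every assignment has an encoding, and all translates of $g$ encode the same assignment. The value in question is the coefficient of $\lambda^d$ in $g(z+\lambda e_i)$, for any $z$. Thus it can be read from any line of direction $e_i$.

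*Step 2: the outer test.* Start with a gap 3-CNF from (T1), with a large number $n$ of variables. Put
$$d=\lceil\log^2n\rceil,\qquad m=\lceil\log n/\log\log n\rceil+1,$$
and choose a prime $p\ge\Lambda d^3$ with $p=O(d^3)$. Step 1 applies because $\binom{m+d-1}{d}\ge(\log n)^{m-1}\ge n$. Represent field elements by Hadamard codewords of length $\ell\le2p$, any two at distance $1/2$.

Let $f:\mathbb F_p^m\to\{0,1\}^\ell$. The random choice $\rho$ consists of a point $z$, a direction $e$ and a clause. The *view* of $f$ lists its values on four lines through $z$, whose directions are $e$ and those of the three variables of the clause. The view is accepted if it represents four polynomials of degree at most $d$ and the truth values read from the last three satisfy the clause. An encoding of a satisfying assignment has only accepted views.

If the formula is unsatisfiable, we claim that for every $f$ the expected distance from the view to the accepted views is at least a constant $\eta_1>0$. Round each value of $f$ to a nearest codeword, obtaining $\bar f:\mathbb F_p^m\to\mathbb F_p$. Every other codeword is at distance at least $1/4$ from that value of $f$. It therefore suffices to prove the claim for $\bar f$, with distance measured in field symbols.

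If $\bar f$ is at distance more than $1/24$ from the polynomials of degree at most $d$, apply (T2) to the first line. Otherwise let $g$ be a nearest such polynomial. With probability at least $\eta$, the assignment encoded by $g$ violates the chosen clause. Given the clause, each point of each of its three lines is uniformly distributed. By Markov's inequality, with probability at least $1/2$ the function $\bar f$ is within distance $1/4$ of $g$ on all three lines. When both events occur, an accepted view must differ from $g$ on one of these lines, in a fraction at least $1-d/p\ge1/2$ of its points. It then differs from $\bar f$ on at least a quarter of that line. This proves the claim.

*Step 3: the inner test.* Acceptance of a view is decided by one of eight circuits, according to the signs in the clause. Each has $4p\ell$ inputs and size $(\log n)^{O(1)}$. Convert these circuits into 3-CNFs by (T1). By adding unused variables and repeating the clause lists, we may assume that all eight have the same number of clauses and the same number $n'\le(\log n)^\mu$ of variables, for a constant integer $\mu$.

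Apply Step 1 with $d'=2\mu$, $m'=d'\lceil\sqrt{\log n}\,\rceil$ and a constant prime $p'\ge\Lambda d'^3$. This is possible because $\binom{m'+d'-1}{d'}\ge(m'/d')^{d'}\ge n'$.

The inner test is given a view $y$ and a function $f':\mathbb F_{p'}^{m'}\to\mathbb F_{p'}$. It chooses a position $i$ of $y$. Independently, it makes a random choice $\rho'$ of a point, a direction and a clause of the appropriate 3-CNF. It reads $y_i$, and reads $f'$ on five lines through the chosen point. Their directions are the random one, those of the three variables of the clause, and that of input variable $i$. It accepts if all five restrictions have degree at most $d'$, the clause is satisfied, and the truth value read for variable $i$ is $y_i$.

If $y$ is accepted, any encoding of a satisfying extension of $y$ always passes. Conversely, suppose that the test rejects with probability $\theta$. By (T2), $f'$ is within distance $\Lambda\theta$ of a polynomial $g'$ of degree at most $d'$. All values read from $f'$ agree with $g'$ except with probability at most $5p'\Lambda\theta$. Put $\theta'=(1+5p'\Lambda)\theta$. The assignment encoded by $g'$ violates at most a fraction $\theta'$ of the clauses, and its input part is within distance $\theta'$ of $y$. By (T1), $y$ is within distance $\theta'+\theta'/\eta$ of an accepted view. Thus $\theta$ is at least a constant $\eta_2>0$ times the distance from $y$ to the accepted views.

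*Step 4: windows.* Put
$$Y=\{0,\dots,2pm-1\}^m,\qquad X=\{0,\dots,2pm-p\}^m,$$
and define $Y',X'$ similarly from $p',m'$. These sets have size polynomial in $n$. Also $|X|\ge(1-\frac1{2m})^m|Y|\ge|Y|/2$, and likewise $|X'|\ge|Y'|/2$.

The *window* at $x\in X$ of a table $T$ on $Y$ is the function $y\mapsto T(x+y)$ on $\{0,\dots,p-1\}^m$, which we identify with $\mathbb F_p^m$. Here $x+y$ is an integer sum. If $T(y)=g(y\bmod p)$, every window is a translate of $g$. Windows of tables on $Y'$ are defined in the same way.

Introduce bits $T(b,y)$ for $b\in[\ell]$ and $y\in Y$, viewed as a table $Y\to\{0,1\}^\ell$. Introduce also field elements $T'(\rho,y',x)$ for all $\rho$, $y'\in Y'$ and $x\in X$. There is one *check* for every tuple
$$(b,a,\rho',\rho,x',x),\qquad b\in[\ell],\ a\in[4p],\ x'\in X',\ x\in X.$$
It runs the inner test with the choice $\rho'$, taking as position bit $b$ of symbol $a$. The view is the one selected by $\rho$ in the window of $T$ at $x$. The function $f'$ is the window of $T'(\rho,\cdot,x)$ at $x'$. The entries read have the form
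$$T\bigl(b,\ x+\sigma(a,\rho)\bigr),\qquad T'\bigl(\rho,\ x'+\sigma_j(b,a,\rho',\rho),\ x\bigr)\quad(j\in[5p']),\tag{3}$$
where the shifts $\sigma$ and $\sigma_j$ do not depend on $x$ or $x'$.

If the original formula is satisfiable, periodic tables pass all checks, by the translation invariance in Step 1. Otherwise, Steps 2 and 3 apply for each fixed $x$ and $x'$. They show that any tables fail at least a fraction $\eta_1\eta_2$ of the checks.

*Step 5: the system.* Its variables come in three groups:

- the checks, each taking as its value a list of $5p'+1$ entries;
- the tuples $(b,a,\rho',\rho,x',y)$, each a *copy* of $T(b,y)$;
- the tuples $(j,b,a,\rho',\rho,y',x)$, each a copy of $T'(\rho,y',x)$.

One fixed alphabet contains all the required values. The number of variables is at most $3+10p'$ times the number of checks. Order each group lexicographically, and place the groups one after another.

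Following (3), join each check to the copies
$$(b,a,\rho',\rho,x',x+\sigma)\quad\text{and}\quad(j,b,a,\rho',\rho,x'+\sigma_j,x),\quad j\in[5p'].$$
Each of these constraints says that the list of the check is accepted and that its relevant entry equals the copy. Every shift depends only on earlier coordinates of the tuple, so we obtain $5p'+1$ strictly increasing maps. Each copy is joined to at most one check.

The copies of one table entry form a *cloud*. They are indexed by $(a,\rho',\rho,x')$ in the second group and by $(j,b,a,\rho')$ in the third. In each case the index is a consecutive block of coordinates. Apply the maps of (T3) to this block, keeping the other coordinates fixed, and require each copy to equal its images. Fixed points are omitted. The resulting partial maps are strictly increasing on the whole group. The system is therefore $D$-monotone for a constant $D$, and it is satisfiable if the formula is.

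Finally, suppose that the formula is unsatisfiable, but that the system is satisfied after the deletion of a set $Z$. In each cloud choose a most frequent surviving value. The survivors with any one other value form a set $U$ comprising at most half of the cloud. All their images lie in $U\cup Z$, so (T3) shows that the cloud contains at least $\gamma|U|$ elements of $Z$. Since the alphabet is fixed, only $O(|Z|)$ copies in total are deleted or differ from the chosen value.

Define the tables by the chosen values, filling in missing or inadmissible values arbitrarily. Every failed check is either deleted or joined to one of these $O(|Z|)$ copies. By Step 4, $Z$ contains a constant fraction of all variables. $\square$

We can now complete the classification. The proof uses the conflict graph of [13] and a version of Kannan's unraveling, as described in [10].

**Theorem 10.** *There is $\varepsilon_0>0$ such that approximating MIN-3CP$_3(\mathcal C_{\rm P})$ within $1+\varepsilon_0$ is NP-hard.*

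**Proof.** Take a system from Lemma 9 with $n$ variables. By adding a value forbidden by all constraints, we may assume that the alphabet has even size $q$.

Let $G_0$ have a vertex for each variable and value. Join two vertices if they belong to the same variable or violate a constraint together. Independent sets correspond to consistent partial assignments. Hence $\operatorname{vc}(G_0)=(q-1)n$ in the satisfiable case, and $\operatorname{vc}(G_0)\ge(q-1+\delta)n$ in the other case.

Divide the alphabet into pairs, calling the members of each pair its $a$-side and its $b$-side. This gives a perfect matching of $G_0$. Order its nodes by variable, and then by pair.

Classify each unmatched edge by its two values and by one constraint class that produces it. Edges within a variable are treated as coming from one further class. We obtain a constant number $D'$ of classes. Each is a strictly increasing partial map on the nodes, without fixed points, and with a fixed side at each end. Inverting maps where necessary, we may assume that their types are $aa$, $ab$ and $bb$. Number the classes $e=1,\dots,D'$, listing the types in this order.

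Stretch every matched edge with $m=4D'$ and $m_0=2D'$. The $i$th nodes of all the paths form *layer* $i$. Attach the first end of each edge of class $e$ in layer $2e-1$ if it is an $a$-side, and in layer $2e-1+2D'$ otherwise. Attach its second end in layer $2e$ or $2e+2D'$ by the same rule. Call the resulting graph $G$.

Take the nodes of odd layers as columns and those of even layers as rows. Order them by layer, and then by the order of the original nodes. Let $E_1$ consist of the path edges between layers $2i-1$ and $2i$, and $E_2$ of those between layers $2i$ and $2i+1$. Let $E_3$ consist of the old unmatched edges.

The classes $E_1$ and $E_2$ are matchings that preserve the order. So is $E_3$, since each of the $D'$ classes is increasing and the layers of both ends strictly increase with $e$. Old edges join different paths, so no two edges join the same nodes. Every node is incident with a path edge. We therefore have a 3-layout without forks.

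The graph $G$ has $O(n)$ nodes, and $\operatorname{vc}(G)-\operatorname{vc}(G_0)$ is known. By Lemma 7 we can compute a number $k_0=O(n)$ such that the resulting instance has optimum at most $k_0+2$ in the satisfiable case, and at least $k_0+\delta n$ in the other. For large $n$ this is a constant relative gap. $\square$

Writing the three values of $C$ as $00$, $01$ and $11$ shows that Theorem 10 also holds for two numerical and two binary attributes. Moreover, the test points of Lemma 7, labelled by $\kappa$, form a planar data set with at most $s+1$ ordered classes and optimum exactly $\operatorname{vc}(G)+\phi$. Together with Theorem 5, this gives the same classification for monotone binarization in the plane. It is polynomially solvable for two ordered classes [5], NP-hard with an efficient approximation scheme for three, and NP-hard to approximate within $1+\varepsilon_0$ for four.
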